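# Asymptotic Optimality in Repeated Games with an Infinite Parameter Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-sum matrix game with random rewards is played repeatedly, and the maximizer does not know the parameter which governs the rewards. For finitely many parameters, and under three nondegeneracy assumptions, Shimkin and Shwartz found the least possible coefficient of $\log n$ in his worst-case loss, together with a strategy which attains it at every parameter. Their theorem is extended here to all countable parameter sets, with none of the three assumptions. The optimal coefficient is also attained on parameter sets of packing dimension zero, under a regularity condition which is necessary. Both ranges are sharp: along a curve of completely mixed games whose optimal strategy moves, bounded loss is possible exactly on the countable sets, and the optimal coefficient exactly on the sets of packing dimension zero.

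## 1 Introduction

Two decision makers, DM1 (the maximizer) and DM2, play a zero-sum game in stages. At stage $t$ they simultaneously choose a row $i_t\in\mathcal I$ and a column $j_t\in\mathcal J$, and DM1 receives a reward $a_t\in\mathcal A$ drawn from a law $\theta_{i_tj_t}$. The three sets are finite, and both actions and the reward are announced. DM2 knows the array $\theta=(\theta_{ij})$, while DM1 knows only that it lies in a set $\Theta$. Let $v(\theta)$ be the value of the matrix of mean rewards. The *worst-case relative loss* of a strategy $\sigma$ of DM1 is

$$L_n^\sigma(\theta)=\sup_\tau E_\theta^{\sigma,\tau}\Big(nv(\theta)-\sum_{t=1}^n a_t\Big),\tag{1.1}$$

where $\tau$ ranges over the strategies of DM2.

Shimkin and Shwartz [14] treat a finite $\Theta$ under three assumptions: the reward laws of each cell are mutually absolutely continuous (A1), optimal strategies are unique (A2), and values are distinct (A3). Their main theorem gives one strategy whose loss is bounded at each $\theta$ having no "bad" alternatives, and equals $(b(\theta)+o(1))\log n$ at every other $\theta$. No uniformly good strategy improves on $b(\theta)$. This carries the theory of [9] and [1] over to games.

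For a single decision maker, Graves and Lai [6] extended that theory to infinite parameter sets. For games, later work concerns an unrestricted unknown matrix, and (1.1) is now called Nash regret. It is $\tilde O(\sqrt n)$ by [11], polylogarithmic for $2\times2$ games by [10], and logarithmic when DM1 has a pure optimal strategy by [7]. Y. Zhang [17] recently obtained $O(\log^2n)$ for every matrix. These works allow more general noise, but they do not identify the optimal coefficient.

The present paper determines how far the theorem of [14] extends. With $b(\theta)$ suitably redefined, we prove the following.

1. The whole theorem, including the assertion of bounded loss, holds for every countable $\Theta$, without A1–A3. For example, $\Theta$ may consist of all games with rational reward probabilities.
2. For every $\sigma$-compact $\Theta$, the optimal coefficient at each parameter is exactly $b(\theta)$. One strategy attains it throughout any given regular set of packing dimension zero. On other regular sets the excess is at most a game-dependent multiple of the dimension.
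3. Even under A1–A3, bounded loss can fail on uncountable sets of dimension zero, and the coefficient $b(\theta)$ can be unattainable on sets of arbitrarily small positive dimension.

Two difficulties arise. DM2 may withhold columns, so DM1 must probe at the optimal price without identifying $\theta$. Also, when parameters accumulate DM1 need never know an optimal mixed action exactly, and DM2 can exploit the error. The second effect is the one which the dimension measures.

Section 2 fixes notation, and Section 3 gives the lower bounds. Three sub-strategies are constructed in Section 4. They are combined in Section 5, which contains the main theorem.

## 2 Assumptions and Further Notation

After an affine change of rewards, $\mathcal A\subset[1,2]$. Put $D=|\mathcal I||\mathcal J||\mathcal A|$. Let $\Omega=\mathcal P(\mathcal A)^{\mathcal I\times\mathcal J}$ be the set of all games, with the metric $\max_{i,j}\|\theta_{ij}-\theta'_{ij}\|_1$.

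**Assumption.** $\Theta\subset\Omega$ is $\sigma$-compact, that is, a countable union of compact sets.

Countable, open, closed and semialgebraic sets all qualify. We use standard facts about semialgebraic and o-minimal sets, for which see [5].

Let $A_\theta$ be the matrix of mean rewards and $d_\theta=v(\theta)-A_\theta$, so that $|d_\theta|\le1$. Let $Y(\theta)$ be the set of optimal mixed actions of DM2. The Kullback–Leibler divergence of $\theta_{ij}$ from $\theta'_{ij}$ is $I_{\theta,\theta'}(i,j)\in[0,\infty]$. Matrices are extended bilinearly, as in $d_\theta(x,y)$, with $0\cdot\infty=0$. The norm $\|\cdot\|$ is Euclidean. We also use

$$I^M_{\theta,\theta'}(i,j)=\max_{\psi:\mathcal A\to[0,M]}\Big\{\sum_a\theta_{ij}(a)\psi(a)-\log\sum_a\theta'_{ij}(a)e^{\psi(a)}\Big\}.$$

This quantity is continuous, lies in $[0,M]$, and is $M$-Lipschitz in $\theta_{ij}$ for $\|\cdot\|_1$. By the variational formula for divergence, it increases to $I_{\theta,\theta'}(i,j)$ as $M\to\infty$.

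The *packing dimension* $\dim_PE$ is the infimum of those $s$ for which $E$ is covered by countably many sets of upper box dimension at most $s$. For a probability measure $\mu$ on $\Omega$, using closed balls, put

$$\dim_\mu(\theta)=\limsup_{\epsilon\to0}\frac{\log\mu(\mathrm{Ball}(\theta,\epsilon))}{\log\epsilon}.$$

Every nonempty $E\subset\Omega$ admits a $\mu$ with

$$\dim_\mu(\theta)\le\dim_PE\quad\text{for all }\theta\in E.\tag{2.1}$$

Indeed, for each $p\geq 1$ cover $E$ by sets $E_{p,m}$ of upper box dimension below $\dim_PE+1/p$. Then mix the uniform distributions on smallest $2^{-l}$-nets of the $E_{p,m}$, with weights proportional to $2^{-p-m}l^{-2}$.

DM1 may randomize privately; by Kuhn's theorem this is equivalent to a behavioral strategy. Our upper bounds use only two properties of the play. Given the past, $j_t$ is independent of DM1's fresh randomization. Given the past and the current choices, $a_t$ has law $\theta_{i_tj_t}$. The past may include extraneous information. Hence the bounds apply to a sub-strategy which is run on a predictably chosen set of stages, conditionally on the past at its start.

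## 3 Lower Bounds on the Loss

**Definition 3.1.** As in [14], $\sigma$ is *uniformly good* if $L_n^\sigma(\theta)=o(n^\alpha)$ for all $\theta\in\Theta$ and $\alpha>0$.

Fix $y\in Y(\theta)$. Call a row *costly* if $d_\theta(i,y)>0$ and *free* if $d_\theta(i,y)=0$. Every row is of one of these kinds, and at least one is free. Define

$$B(\theta,y)=\{\theta'\in\Theta:\ v(\theta')>v(\theta),\ I_{\theta,\theta'}(i,y)=0\text{ for all free }i\},$$

$$b(\theta,y)=\inf\{d_\theta(\alpha,y):\ \alpha\in\mathbb R_+^{\mathcal I},\ I_{\theta,\theta'}(\alpha,y)\ge1\text{ for all }\theta'\in B(\theta,y)\},$$

$$B(\theta)=\bigcup_{y\in Y(\theta)}B(\theta,y),\qquad b(\theta)=\sup_{y\in Y(\theta)}b(\theta,y).$$

The program for $b(\theta,y)$ has the form introduced in [6]. For finite $\Theta$ under A1–A3, the free rows form the support of DM1's optimal action. Then $B(\theta)$ is the bad set of [14], and $b(\theta)$ is the constant of [14] when this set is nonempty. If $B(\theta)=\emptyset$, then $b(\theta)=0$.

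**Theorem 3.1.** *Every uniformly good $\sigma$ satisfies $\liminf_n L_n^\sigma(\theta)/\log n\ge b(\theta)$ for all $\theta\in\Theta$.*

**Proof.** We combine the usual change of measure with the stopping device of [14, Lemma 3.1]. Suppose that the lower limit is $\lambda<\infty$, and let DM2 always play $y\in Y(\theta)$. Let $N_i$ count the uses of row $i$ in $n$ stages. Pass to a subsequence which realizes $\lambda$ and along which $E_\theta N_i/\log n\to\alpha_i$ for each costly $i$. Put $\alpha_i=0$ for free rows, so that $d_\theta(\alpha,y)\le\lambda$. The event $F_n$ that costly rows are used at most $\log^2n$ times satisfies $P_\theta(F_n)\to1$.

Let $\theta'\in B(\theta,y)$. Each free row has $d_{\theta'}(i,y)=v(\theta')-v(\theta)>0$. Let DM2 switch to an element of $Y(\theta')$ once the count of costly rows exceeds $\log^2n$. This leaves the probability of $F_n$ unchanged, and gives

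$$L_n^\sigma(\theta')\ge(v(\theta')-v(\theta))(n-\log^2n)P_{\theta'}(F_n)-\log^2n-1.$$

Thus $P_{\theta'}(F_n)\le n^{-1+o(1)}$. Against the stationary $y$, the chain rule and data processing yield

$$\sum_iE_\theta N_i\,I_{\theta,\theta'}(i,y)\ge P_\theta(F_n)\log\frac1{P_{\theta'}(F_n)}-\log2\ge(1-o(1))\log n.$$

So either $I_{\theta,\theta'}(\alpha,y)\ge1$, or some $I_{\theta,\theta'}(i,y)$ is infinite. Hence $\alpha+\epsilon\mathbf 1$ is feasible for every $\epsilon>0$, and $b(\theta,y)\le\lambda$. □

**Lemma 3.1.** *There is a finite semialgebraic function $\bar b$ on $\Omega$ with $b\le\bar b$ on $\Theta$.*

**Proof.** Let $\zeta$ be the least positive value of $d_\theta(i,y)$ over rows $i$ and vertices $y$ of $Y(\theta)$, or $1$ if there is none. The function $\bar b(\theta)=|\mathcal I||\mathcal J|/\zeta$ is semialgebraic by the Tarski–Seidenberg theorem.

Write $y\in Y(\theta)$ as a convex combination $\sum_m\lambda_my^m$ of at most $|\mathcal J|$ vertices. Take $\alpha_i=|\mathcal J|/(\zeta d_\theta(i,y))$ on costly rows and $0$ elsewhere. Its cost is at most $\bar b(\theta)$. If it violated the constraint of some $\theta'\in B(\theta,y)$, then $|\mathcal J|I_{\theta,\theta'}(i,y)\le\zeta d_\theta(i,y)$ for all $i$. With $y'=\sum_m\sqrt{\lambda_m}\,y^m$, the Pinsker and Cauchy–Schwarz inequalities would give

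$$(A_{\theta'}-A_\theta)(i,y')\le\sum_m\sqrt{\lambda_mI_{\theta,\theta'}(i,y^m)}\le\sqrt{\zeta d_\theta(i,y)}\le\Big(\sum_m\lambda_md_\theta(i,y^m)^2\Big)^{1/2}\le d_\theta(i,y').$$

The normalized $y'$ would then show that $v(\theta')\le v(\theta)$, a contradiction. □

**Definition 3.2.** A uniformly good $\sigma$ is *asymptotically optimal on* $\Theta^\circ\subset\Theta$ if $L_n^\sigma(\theta)/\log n\to b(\theta)$ for all $\theta\in\Theta^\circ$. It is *strongly asymptotically optimal* if this holds on $\Theta$ and, in addition, $L_n^\sigma(\theta)$ is bounded whenever $B(\theta)=\emptyset$.

The strong notion is the one used in [14].

**Definition 3.3.** A set $\Theta^\circ\subset\Theta$ is *regular* if $\{\theta\in\Theta^\circ:b(\theta)<c\}$ is $\sigma$-compact for every $c$.

Countable sets are regular. So is $\Theta$ if $b$ is continuous, or if $\Theta$ is semialgebraic. In the last case $b$ is definable in the real exponential field, which is o-minimal [15], so its sublevel sets are finite unions of locally closed cells.

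Regularity of $\Theta$ is necessary for asymptotic optimality on $\Theta$. Indeed, $L_n^\sigma$ is continuous in $\theta$, and optimality gives $\{b<c\}=\bigcup_m\bigcap_{n\ge m}\{L_n^\sigma\le(c-1/m)\log n\}$.

There is a second obstruction, which is due to the opponent. Call a $C^1$ map $s\mapsto\theta_s$ from $[0,1]$ to $\Omega$ a *mixed curve* if, for all $s$:

- all reward probabilities are positive, and $A_{\theta_s}$ is square and invertible;
- there are optimal actions $x_s,y_s$ of full support (these are then unique and $C^1$ in $s$);
- $dx_s/ds\ne0$.

An example satisfying A1–A3 has $\mathcal A=\{1,2\}$ and $A_{\theta_s}=\frac14\begin{pmatrix}7&5\\5&6+s\end{pmatrix}$. On a mixed curve every row is free and $y_s$ has full support, so $B(\theta_s)=\emptyset$ and $b(\theta_s)=0$.

**Theorem 3.2.** *For each mixed curve there is $c>0$ such that, for every strategy $\sigma$ and every nonempty $E\subset[0,1]$:*

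*(i) if $L_n^\sigma(\theta_s)$ is bounded in $n$ for each $s\in E$, then $E$ is countable;*

*(ii) $\sup_{s\in E}\limsup_nL_n^\sigma(\theta_s)/\log n\ge c\dim_PE$.*

The proof is in the Appendix.

**Discussion.** The constant $b(\theta)$ is the price of excluding games of higher value, when DM2 selects the optimal action which makes this most expensive. Theorem 3.2 describes a different cost. At each scale on which DM1 remains uncertain about his optimal action, DM2 profits by leaning slightly against him. The packing dimension measures the proportion of such scales.

## 4 Optimal Strategies: Preliminary Results

### 4.1 Discussion and Results

Fix a regular set $\Theta^\circ\subset\Theta$ and a probability measure $\mu$ on $\Omega$. Let $\beta=b$ on $\Theta^\circ$ and $\beta=\bar b$ on the rest of $\Theta$. By Lemma 3.1,

$$\{\beta<c\}=\{\theta\in\Theta^\circ:b<c\}\cup\{\theta\in\Theta:\bar b<c\},$$

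which is $\sigma$-compact. We may therefore list compact sets $E_l\subset\Theta$ and positive rationals $c_l$ such that $b<c_l$ on $E_l$ and $\beta(\theta)=\inf\{c_l:\theta\in E_l\}$. Put $\Theta_k=E_1\cup\dots\cup E_k$, and for $\theta\in\Theta_k$ let

$$\beta_k(\theta)=\min\{c_l:l\le k,\ \theta\in E_l\},\qquad B_k(\theta)=\{\theta'\in\Theta_k:v(\theta')\ge v(\theta)+k^{-2}\}.$$

Then $\Theta_k\uparrow\Theta$ and $\beta_k\downarrow\beta$. Each $\beta_k$ is lower semicontinuous and takes finitely many values.

The first sub-strategy buys information against $B_k(\theta)$ at the price $\beta_k(\theta)$, although it knows neither. For a nonnegative $\mathcal I\times\mathcal J$ matrix $q$ put

$$\phi_\theta(q)=\langle q,d_\theta\rangle-\beta_k(\theta)\min_{\theta'\in B_k(\theta)}\langle q,I^M_{\theta,\theta'}\rangle,$$

where an empty minimum means $M\sum q_{ij}$. This function is convex and positively homogeneous in $q$, and nonincreasing in $M$. It is upper semicontinuous in $(\theta,q)$, because $B_k$ has a compact graph.

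**Proposition 4.1.** *For every $k$ there are $M_k$, $h_k$ and an $h_k$-stage strategy, called a probing block of level $k$, with the following property. For every $\theta\in\Theta_k$ and every behavior of DM2, the matrix $q$ of expected numbers of visits to the cells satisfies $\phi_\theta(q)\le-1$, with $M=M_k$.*

The second sub-strategy secures the value, starting from a rough estimate. Its inputs are an integer $k\ge1$, a number $L\ge k^{100}$, a set $K$ of *known* cells, and a matrix $\hat A$ with entries in $[1,2]$ and value $\hat v$. Put

$$\rho=k^{-2},\qquad r=L^{-1/5}\le\rho,\qquad H_\theta(L)=\min\{DL,\ -\log\mu(\mathrm{Ball}(\theta,e^{-L}))\}.$$

As in [4] and [17], rewards outside $K$ are replaced by the maximal reward $2$. The resulting *completed* game has mean matrix $A_\theta^K\ge A_\theta$. Call $\hat A$ *accurate* if $\|\hat A-A_\theta^K\|_\infty\le r$, and *sound* if $\hat v\ge v(\theta)-3\rho$. An accurate matrix has $\hat v\ge v(\theta)-r$, so it is sound.

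**Proposition 4.2.** *There is a holding strategy with these inputs, which may end by raising an alarm, such that the following is true. For each $\theta$ there are $k_\theta$ and $C_\theta$, depending only on $A_\theta$. Let $k\ge k_\theta$, let $N\le e^L$ be a stopping time no later than the alarm, and put $\ell=E_\theta\sum_{t\le N}(v(\theta)-A_\theta^K(i_t,j_t))$.*

*(i) If $\hat A$ is sound, then $\ell\le C_\theta L^2$.*

*(ii) If $\hat A$ is accurate, then $\ell\le C_\theta(H_\theta(L)+L^{9/10})$, and an alarm has probability at most $e^{-L}$.*

Part (i) makes an estimation error cheap, once probing has certified soundness. This permits $\hat A$ to be computed from only $o(\log n)$ observations.

The third sub-strategy is needed only for bounded loss. It builds a reserve of reward. Its loss is measured by $\sum_td(x_t,j_t)$, where $x_t$ is DM1's mixed action and $d$ is taken at the true parameter. This does not affect expectations.

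**Proposition 4.3.** *Let $\Theta$ be countable and $B(\theta)=\emptyset$. For each $G\ge2$ there is a strategy, the trial of $\theta$ with target $G$, which ends in success, ends in rejection, or continues forever. Up to any bounded stopping time:*

*(i) Under $\theta$, its loss never exceeds $2$, and is at most $-G$ upon success. Rejection has probability at most $1/G$.*

*(ii) Under another $\theta'\in\Theta$, its expected loss is at most $C\log G$ if $v(\theta')\le v(\theta)$, and at most $CG^2$ otherwise. Here $C$ depends on $\theta,\theta'$ but not on $G$.*

### 4.2 Proofs

**Proof of Proposition 4.1.** We use Blackwell's method [3]. The use of flags, with a response assigned to each small set of flags, follows Perchet [12].

*Step 1. If $\theta\in\Theta_k$ and $y\in Y(\theta)$, then $\phi_\theta(x\otimes y)<0$ for some $x$ and $M$.*

Choose a feasible $\alpha$ and $c\in(0,1)$ with $d_\theta(\alpha,y)<c\beta_k(\theta)$. Obtain $\alpha^M$ by adding $M$ to the weight of each free row; this leaves the cost unchanged. The continuous functions $\theta'\mapsto I^M_{\theta,\theta'}(\alpha^M,y)$ increase with $M$. At $\theta'\in B_k(\theta)$ their limit is at least $1$ if $\theta'\in B(\theta,y)$, and is infinite otherwise. By compactness they exceed $c$ on $B_k(\theta)$ for large $M$. Normalize $\alpha^M$ to obtain $x$.

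*Step 2. A common response.* The *flag* of $(y,\theta)\in\mathcal P(\mathcal J)\times\Omega$ is the array $F(y,\theta)=(y_j\theta_{ij}(a))_{i,j,a}$. Flags form a compact convex set. We claim that each flag $F$ admits an $x$ of full support, an $M$, and $\delta>0$ such that

$$\phi_\theta(x\otimes y')\le-\delta\quad\text{whenever }\theta\in\Theta_k\text{ and }\|F(y',\theta)-F\|\le2\delta.\tag{4.1}$$

The flag determines $y$ and the reward laws in the columns used by $y$. Let $S=\{\theta\in\Theta_k:F(y,\theta)=F\}$. If this compact set is empty, (4.1) is vacuous for small $\delta$. Otherwise $w=\max_iA_\theta(i,y)$ and a best response $x'$ to $y$ are common to all $\theta\in S$, and

$$\phi_\theta(x'\otimes y)\le v(\theta)-w\le0\quad\text{on }S.$$

On $S_0=\{\theta\in S:v(\theta)=w\}$ the action $y$ is optimal, and $\phi_\theta(\cdot\otimes y)$ depends on $\theta$ only through $\beta_k(\theta)$. Step 1, applied at a point of $S_0$ with the least $\beta_k$, gives $x''$ and $M$ with $\phi_\theta(x''\otimes y)<0$ on $S_0$. If $S_0$ is empty, choose them arbitrarily.

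The set of $\theta\in S$ with $\phi_\theta(x''\otimes y)\ge0$ is compact and misses $S_0$. So $v(\theta)-w$ is bounded away from zero on it. Since $\phi_\theta\le1$ on probability matrices, convexity shows that $(1-\epsilon)x'+\epsilon x''$ makes $\phi_\theta$ negative throughout $S$ for small $\epsilon>0$. By upper semicontinuity it is uniformly negative, and it stays so after a small admixture of the uniform action. Upper semicontinuity and compactness now give (4.1).

*Step 3. The block.* Cover the flags by finitely many closed balls with centers $F^m$ and radii $\delta_m$ from Step 2. Let $x^m$ be the corresponding responses, $M_k$ the largest $M$, and $\delta=\min\delta_m$. Let $\mathcal C_m$ be the closed convex cone generated by the flags in the $m$th ball. All flags have the same total mass, so a flag at distance at least $2\delta_m$ from $F^m$ lies outside $\mathcal C_m$. By compactness there is $C$ such that

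$$\phi_\theta(x^m\otimes y)\le-\delta+C\operatorname{dist}(F(y,\theta),\mathcal C_m)\quad\text{for all }m,\ y,\ \theta\in\Theta_k.\tag{4.2}$$

DM1 keeps arrays $Z=(Z^m)$, initially zero. Let $\lambda=(\lambda^m)$ be $Z$ minus its projection on $\mathcal C=\prod_m\mathcal C_m$. Then $\langle\lambda^m,\cdot\rangle\le0$ on $\mathcal C_m$, and each flag lies in some $\mathcal C_m$. The minimax theorem gives a distribution $p$ with $\sum_mp_m\langle\lambda^m,F\rangle\le0$ for all flags $F$. DM1 draws $m$ from $p$, plays $x^m$, and on seeing $(i,j,a)$ adds $1/x_i^m$ to $Z^m(i,j,a)$.

If DM2 uses $y_t$, the increment of $Z$ has conditional mean $(p_mF(y_t,\theta))_m$, whose scalar product with $\lambda$ is nonpositive. The increments are bounded. Hence $E\operatorname{dist}(Z,\mathcal C)^2=O(h)$ after $h$ stages.

Write $E\sum_tp_{t,m}y_t=n_my^m$ with $y^m\in\mathcal P(\mathcal J)$. Then $\sum n_m=h$, $EZ^m=n_mF(y^m,\theta)$ and $q=\sum_mn_m\,x^m\otimes y^m$. By (4.2) and Jensen's inequality,

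$$\phi_\theta(q)\le-\delta h+C\sum_m\operatorname{dist}(EZ^m,\mathcal C_m)\le-\delta h+O(\sqrt h),$$

uniformly in $\theta\in\Theta_k$ and in DM2's behavior. Take $h=h_k$ large. □

Proposition 4.2 rests on a one-stage lemma. Fix $R\subset\mathcal I$, $T\subset\mathcal J$, $\hat v\in[1,2]$, and $z\in\mathcal P(R)$ with all $z_i\ge\gamma>0$. A *candidate* is a pair $(U,\omega)$, where $U=(u_j)_{j\in T}$ has columns in $[1,2]^R$ and $\omega$ is a real number, the reward aimed at. Put

$$u_*=\omega\mathbf 1,\qquad T^*=T\cup\{*\},\qquad\Delta(U,\omega)=\max_{j\in T^*}|u_j\cdot z-\hat v|.$$

The least singular value of a family $(u_j)$ means $\min_{\|\lambda\|=1}\|\sum\lambda_ju_j\|$.

**Lemma 4.1.** *For each $\kappa>0$ there is $\Gamma=\Gamma(\kappa)\ge1$, nonincreasing in $\kappa$, with the following property. Suppose that a finite set of candidates satisfies:*

*(a) for each candidate, the system $u_j\cdot w=1$, $j\in T^*$, is solvable;*

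*(b) each subfamily of $(u_j)_{j\in T^*}$ either is linearly dependent for all candidates, or has least singular value at least $\kappa$ throughout their convex hull;*

*(c) $\Delta\le\gamma/(2\Gamma)$ for each candidate.*

*Take any distribution on the candidates, with expectation $\mathsf E$, and put $V_j=\mathsf E\|u_j-\mathsf Eu_j\|^2$. Then some $x\in\mathcal P(R)$ satisfies*

$$\|x-z\|_1\le\Gamma\,\mathsf E\Delta,\qquad\mathsf E(\omega-u_j\cdot x)\le\Gamma V_j-\operatorname{Var}\omega\quad(j\in T).\tag{4.3}$$

Thus the shortfall in a column is controlled by the variance of that column alone. The proof orders the columns by their uncertainty, an idea used in a different form in [17].

**Proof.** Implied constants depend only on $\kappa$ and $D$. By (c), $\omega\in[1/2,5/2]$. If $P\lambda=g$ and $P'\lambda'=g'$, where $P$ and $P'$ have least singular value at least $\kappa$, then

$$\kappa\|\lambda-\lambda'\|\le\|g-g'\|+\|P-P'\|\,\|g'\|/\kappa.$$

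Apply this to two independently drawn candidates. It follows that, when a bounded vector is expanded in an independent subfamily, the coefficients are bounded. Their variance is at most a constant times the largest variance of the vectors involved.

Number $T$ as $1,\dots,p$ with $V_1\le\dots\le V_p$. Let $j_0$ be the first index with $\mathbf 1\in\operatorname{span}(u_1,\dots,u_{j_0})$, or $p+1$ if there is none. By (b), it is the same for all candidates. If $j_0\le p$, expand $\mathbf 1$ in a basis chosen from these columns. By (a) the coefficients sum to $1/\omega$. Therefore

$$\operatorname{Var}\omega=O(V_{j_0})\quad\text{if }j_0\le p.\tag{4.4}$$

Insert $*$ into the order just before $j_0$. Let $Q$ consist of the indices whose vectors are not spanned by their predecessors, so that $*\in Q$. Write $\bar u_j=\mathsf Eu_j$. By (b) we can solve

$$\bar u_m\cdot w=\hat v\quad(m\in Q\setminus\{*\}),\qquad\bar u_*\cdot w=\hat v-2\operatorname{Var}\omega,$$

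with $\|w-z\|_1=O(\mathsf E\Delta)$, since $\operatorname{Var}\omega\le\mathsf E\Delta^2\le\mathsf E\Delta$. For large $\Gamma$, (c) makes $w$ positive and $\mathbf 1\cdot w\in[1/2,2]$. Then $x=w/(\mathbf 1\cdot w)$ satisfies the first inequality of (4.3).

Let $j\in T\setminus Q$. Expand $u_j=\sum\lambda_mu_m$ over the members of $Q$ which precede $j$. By (a), $\sum\lambda_m=1$. By the ordering and (4.4), each of these $u_m$ has variance $O(V_j)$, and hence so does each $\lambda_m$. The Cauchy–Schwarz inequality gives

$$\bar u_j=\sum(\mathsf E\lambda_m)\bar u_m+O(V_j).$$

If $*$ occurs in this sum, then $j\ge j_0$ and $\operatorname{Var}\omega=O(V_j)$. So $\bar u_j\cdot w=\hat v+O(V_j)$ for every $j\in T$. Consequently $(\bar u_*-\bar u_j)\cdot w\le O(V_j)-2\operatorname{Var}\omega$. Division by $\mathbf 1\cdot w$ gives the second inequality. The least integer $\Gamma$ which works is nonincreasing in $\kappa$. □

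**Proof of Proposition 4.2.** Write $A=A_\theta^K$, and let $a_t$ denote completed rewards. There are finitely many choices of $K$ and of the sets $R,T$ below. Hence the implied constants, and the meaning of "large $k$", depend only on $A_\theta$. In the analysis $\hat A$ is assumed sound.

*Step 1. An anchor.* Choose $z\in\mathcal P(\mathcal I)$ and $\gamma\in[1/k,1]$, with $\gamma$ as large as possible, such that:

- each $z_i$ is $0$ or at least $\gamma$;
- each column either is *tight*, meaning $|\hat A(z,j)-\hat v|\le2r$, or satisfies $\hat A(z,j)\ge\hat v+\gamma$.

If there is no such pair, raise the alarm. If $\hat A$ is accurate and $k$ is large, a fixed optimal action of $A$ qualifies with $\gamma$ bounded away from zero. So $1/\gamma=O(1)$ in that case, and $1/\gamma\le k$ always. Let $R$ be the support of $z$. Every action $x_t$ used below lies in $\mathcal P(R)$ and has all coordinates at least $\gamma/2$.

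*Step 2. Verification.* When column $j$ has occurred $n_v=\lceil k^7L\rceil$ times, compute for each $i\in R$ the average of $a_t\mathbf 1\{i_t=i\}/x_{t,i}$ over these stages. Raise the alarm if it differs from $\hat A(i,j)$ by more than $2\rho$ for some $i$. Otherwise the column becomes *verified*.

The averaged terms lie in $[0,4k]$ and have conditional mean $A(i,j)$. By the Azuma–Hoeffding inequality, some computed average errs by more than $\rho$ with probability at most $2De^{-kL/8}\le e^{-L}$. Stop the analysis if this happens; $\ell$ changes by at most $1$. Until then, verified columns of $A$ are within $3\rho$ of $\hat A$ on $R$, and an accurate $\hat A$ causes no alarm. This proves the assertion about alarms.

Play divides into at most $|\mathcal J|+1$ segments, in each of which the set of verified columns is constant. Consider one segment, and let $T$ be its set of verified tight columns.

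*Step 3. Candidates.* Consider the matrices $U\in[1,2]^{R\times T}$, entrywise within $3\rho$ of $\hat A$, for which the system $u_j\cdot w=1$, $j\in T$, is solvable. Let $\mathcal U$ consist of those among them for which $((u_j)_{j\in T},\mathbf 1)$ has the largest number of dependent subfamilies.

For the true submatrix $A_{RT}$, the vector $w=z/\hat v$ solves the system up to $O(\rho)$. An unsolvable linear system has a positive minimal residual, so for large $k$ the true system is solvable. Moreover, independence persists under small perturbations. Thus, for large $k$, $A_{RT}\in\mathcal U$, and all members of $\mathcal U$ have the same dependent subfamilies as $A_{RT}$. The other subfamilies have least singular values bounded below on the convex hull of $\mathcal U$.

We attach numbers $\omega$ to each $U\in\mathcal U$ as follows.

- If $\mathbf 1=\sum\lambda_ju_j$, take $\omega(U)=1/\sum\lambda_j$. The sum equals $\mathbf 1\cdot w$ for any solution $w$, so it does not depend on the expansion. In a fixed basis, $\lambda$ is bounded and Lipschitz on $\mathcal U$. Since $1=\sum\lambda_j\,u_j\cdot z$, the function $\omega$ is well defined and Lipschitz, and
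$$|\omega(U)-\hat v|=O\big(\max_{j\in T}|u_j\cdot z-\hat v|\big)=O(\rho).$$
Soundness gives $\omega(A_{RT})\ge v(\theta)-O(\rho)$. But $\omega(A_{RT})$ is one of finitely many numbers determined by $A_\theta$. So $\omega(A_{RT})\ge v(\theta)$ for large $k$.
- If $\mathbf 1$ is not spanned by the columns, take both $\omega=\hat v+r$ and $\omega=\hat v+3\rho$.

The candidates are these pairs, with $U$ restricted to a maximal $e^{-L}$-separated subset of $\mathcal U$ for $\|\cdot\|_\infty$. They have $\Delta=O(k^{-2})$, while $\gamma\ge1/k$. So for large $k$ they satisfy (a)–(c) of Lemma 4.1 with $\Gamma=O(1)$. DM1 uses the largest admissible $\kappa\le1$. If the construction or these hypotheses fail, he simply plays $z$.

Some candidate $(U^0,\omega^0)$ satisfies

$$\|U^0-A_{RT}\|_\infty\le e^{-L},\qquad\omega^0\ge v(\theta)-O(e^{-L}).\tag{4.5}$$

If $\hat A$ is accurate, it can be chosen so that also $\Delta^0:=\Delta(U^0,\omega^0)=O(r)$.

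*Step 4. Weights.* Give $(U,\omega)$ the initial weight

$$e^{-DL}+\mu\{\theta':\|(A_{\theta'}^K)_{RT}-U\|_\infty\le2e^{-L}\}.$$

The separated set has at most $(e^L+1)^D$ points, and each $\theta'$ is counted for at most $5^D$ of them. So the total weight is $O(1)$. The weight of $(U^0,\omega^0)$ is at least $e^{-H_\theta(L)}$.

At each stage play the $x_t$ which Lemma 4.1 assigns to the normalized weights. With $\eta=\gamma/(18\Gamma)$, multiply the weight of $(U,\omega)$ by

$$\begin{aligned}&\exp\{\eta(\omega-u_{j_t}\cdot x_t)-(a_t-U(i_t,j_t))^2\}&&\text{if }j_t\in T,\\&\exp\{\eta(\|x_t-z\|_1-2\Gamma\Delta(U,\omega))\}&&\text{if }j_t\text{ is unverified},\end{aligned}$$

and leave it unchanged otherwise. Exponential weights which combine squared error with an optimistic bonus appear in T. Zhang [16].

For the analysis, multiply the first update by the common factor $\exp\{(a_t-A(i_t,j_t))^2\}$. We claim that the total weight is then a supermartingale.

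Condition on the past and on $j_t=j\in T$. Given also $i_t=i$, put $\delta=U(i,j)-A(i,j)$. By Hoeffding's lemma, the squared errors contribute an expected factor of at most $e^{-\delta^2/2}\le1-\delta^2/3$. Now average over $i$, and let $A_j$ be the true column on $R$. The total weight is multiplied in expectation by at most $\mathsf Ee^X$, where

$$X=\eta(\omega-u_j\cdot x_t)-\tfrac\gamma6\|u_j-A_j\|^2.$$

For large $k$ we have $\|u_j-A_j\|\le1$ and $|X|\le1/2$. Hence $\log\mathsf Ee^X\le\mathsf EX+\operatorname{Var}X$. Put $S=\mathsf E\|u_j-A_j\|^2\ge V_j$. Then (4.3) and $4\eta\le1$ give

$$\mathsf EX\le\eta\Gamma S-\eta\operatorname{Var}\omega-\tfrac\gamma6S,\qquad\operatorname{Var}X\le\eta\operatorname{Var}\omega+\eta S+\tfrac\gamma{18}S.$$

Their sum is nonpositive, because $\eta(\Gamma+1)\le\gamma/9$. If instead $j_t$ is unverified, (4.3) gives

$$\mathsf Ee^{-2\eta\Gamma\Delta}\le1-\eta\Gamma\,\mathsf E\Delta\le e^{-\eta\|x_t-z\|_1}.$$

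This proves the claim.

*Step 5. The loss.* By optional stopping and Jensen's inequality, the expected logarithm of the final weight of $(U^0,\omega^0)$ is at most a constant. Its expected excess squared error is at most $e^Le^{-2L}\le1$, by (4.5). Summing over the segment,

$$E\Big[\sum_{j_t\in T}(\omega^0-u^0_{j_t}\cdot x_t)+\sum_{j_t\text{ unverified}}\|x_t-z\|_1\Big]\le\frac{H_\theta(L)+O(1)}\eta+2\Gamma\Delta^0|\mathcal J|n_v.\tag{4.6}$$

It remains to compare $v(\theta)-A(x_t,j_t)$ with the terms on the left.

- If $j_t\in T$, it exceeds its term by at most $O(e^{-L})$, by (4.5).
- If $j_t$ is unverified, it exceeds its term by at most $v(\theta)-A(z,j_t)$. This is at most $1$, and at most $4r$ if $\hat A$ is accurate. There are at most $|\mathcal J|n_v$ such stages.
- If $j_t$ is verified and not tight, then $A(x_t,j_t)\ge\hat v+\gamma-O(\rho)\ge v(\theta)$.

Adding the segments gives $\ell\le O(k^7L)$ in the sound case, and $\ell\le O(H_\theta(L)+1+k^7Lr)$ in the accurate case. Both assertions follow from $k^7\le L^{1/10}$. □

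**Proof of Proposition 4.3.** Let $\chi_{\theta'}$ be the indicator matrix of the cells in which $\theta'$ and $\theta$ differ. The matrices $\chi_{\theta'}$ with $v(\theta')>v(\theta)$, together with the all-ones matrix, form a finite family. List it cyclically as $\chi_1,\chi_2,\dots$.

For $\chi$ in this family and $\epsilon>0$, every $y$ admits a row with $(d_\theta-\epsilon\chi)(i,y)<0$. If $y\notin Y(\theta)$, take a best response. If $y\in Y(\theta)$, some free row has $\chi(i,y)>0$, because $B(\theta,y)=\emptyset$. By the minimax theorem,

$$\delta(\chi,\epsilon):=-\min_x\max_j(d_\theta-\epsilon\chi)(x,j)>0.$$

This function of $\epsilon$ is continuous and semialgebraic. So it is at least $c\epsilon^p$ on $(0,1]$ for some $c,p>0$.

In step $s$ of the trial, play a minimizing $x$ for $\chi_s$ and $\epsilon_s=(s+1)^{-2}$, until the sum of $\chi_s(x,j_t)$ over the step reaches $1$. Declare success when $\sum d_\theta(x_t,j_t)\le-G$. Each step accumulates less than $2$ units of $\chi_s$, and $\sum\epsilon_s<1$. Hence the running loss under $\theta$ is at most $2$ minus the sum of $\delta(\chi_s,\epsilon_s)$ over the stages played. In particular, step $s$ lasts $O(Gs^{2p})$ stages.

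Fix a positive probability vector $\pi$ on $\Theta$, and let $R_t(\theta')$ be the likelihood ratio of $\theta'$ to $\theta$ within the trial. Reject when $\sum\pi(\theta')R_t(\theta')\ge G$, or when a reward impossible under $\theta$ occurs. The maximal inequality for nonnegative supermartingales completes (i).

Let $\theta'\ne\theta$ be true, and put $S_t=\sum_{u\le t}\chi_{\theta'}(x_u,j_u)$. Distinct laws have Hellinger affinity below $1$. So $R_t(\theta')^{-1/2}e^{c'S_t}$ is a supermartingale for some $c'>0$. The probability that $S_t$ reaches $s$ without rejection is therefore at most $\sqrt{G/\pi(\theta')}\,e^{-c's}$. It follows that the final value of $S_t$ has mean $O(\log G)$.

If $v(\theta')\le v(\theta)$, then $d_{\theta'}\le d_\theta+\chi_{\theta'}$, which gives the first bound in (ii). Otherwise each full cycle of steps adds at least $1$ to $S_t$. Step $s$ is then reached with probability $O(\sqrt G\,e^{-c''s})$ for some $c''>0$, and the expected duration is $O(G^{3/2})$. □

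## 5 The Optimal Strategy

For $L=2,4,8,\dots$, the stages $e^{L/2}<t\le e^L$ form an *epoch*. *Level* $k$ consists of the stages $t_k\le t<t_{k+1}$, where each $t_k$ is the first stage of an epoch. Put $f(t)=\log t+2\log\log t$, and choose the increasing sequence $t_k$ so that

$$\log t_k\ge k^{100},\qquad\log t_k\ge k\Big(\sum_{l<k}f(t_l)+\sum_{l\le k}C_l\Big).\tag{5.1}$$

Here $C_l\ge h_l$ are the constants of Lemma 5.1 below, which do not depend on the $t_k$. Define nondecreasing thresholds

$$f_l(t)=\begin{cases}f(t)-f(t_l),&t_l\le t<t_{l+1},\\ f(t_{l+1}),&t\ge t_{l+1}.\end{cases}$$

Thus $f_{k-1}(t)+f_k(t)=f(t)$ throughout level $k$.

*Record* $l$ holds the observations from all probing blocks of level $l$ played so far. If it has visit counts $n_{ij}$ and empirical laws $\hat\theta_{ij}$, put

$$\Lambda_l(\theta')=\sum_{i,j}n_{ij}I_{\hat\theta,\theta'}(i,j)-D\log\Big(1+\sum_{i,j}n_{ij}\Big).$$

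**Strategy $\sigma^*$.** Play arbitrarily before $t_2$. Each epoch of level $k\ge2$ begins in *economy mode* and may pass to *safe mode*. A probing block, once begun, is always completed.

*Holding stages.* A cell becomes known after $n_0$ visits in the holding stages of the current epoch and mode. Here $n_0=\lceil\sqrt L\rceil$ in economy mode and $n_0=L^2$ in safe mode. The matrix $\hat A$ equals the mean of these first $n_0$ rewards on the set $K$ of known cells, and equals $2$ elsewhere. At holding stages follow the holding strategy with inputs $(k,L,K,\hat A)$. Start a new run of it whenever $K$, the mode or the epoch changes.

*Economy mode.* At a stage $t$ with no block in progress, test for $l=k-1$ and $l=k$ whether

$$\Lambda_l(\theta')\ge f_l(t)\quad\text{for all }\theta'\in\Theta_l\text{ with }v(\theta')\ge\hat v+2l^{-2}.\tag{5.2}$$

If both tests pass, the stage is a holding stage. Otherwise begin a probing block of a level $l$ whose test fails. Pass to safe mode upon an alarm, or once $L^3$ blocks have been begun in the epoch.

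*Safe mode.* All stages are holding stages. After an alarm, play arbitrarily until the epoch ends.

In words, DM1 acts on a cheap estimate only after excluding all games of appreciably higher value. Two records are used because old blocks need not be informative about newly admitted alternatives. The new record starts from threshold zero, so the information is not paid for twice. If DM2 obstructs the probing, each block earns DM1 a surplus, and this pays for safe mode.

**Theorem 5.1.** *Let $\Theta$ be $\sigma$-compact, let $\Theta^\circ\subset\Theta$ be regular, and let $\mu$ be a probability measure on $\Omega$.*

*(i) The strategy $\sigma^*$ has $L_n^{\sigma^*}(\theta)=O(\log n)$ for each $\theta\in\Theta$, and*

$$\limsup_{n\to\infty}\frac{L_n^{\sigma^*}(\theta)}{\log n}\le b(\theta)+C(\theta)\dim_\mu(\theta)\qquad(\theta\in\Theta^\circ),$$

*where $C(\theta)<\infty$ depends only on $A_\theta$ and $D$.*

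*(ii) If $\dim_P\Theta^\circ=0$, some strategy is asymptotically optimal on $\Theta^\circ$.*

*(iii) If $\Theta$ is countable, some strategy is strongly asymptotically optimal.*

For the proof, fix $\theta\in\Theta$, a behavior of DM2, and a bounded stopping time $N$. Choose a large $k_0\ge\max\{6,k_\theta\}$, depending only on $\theta$, with $\theta\in\Theta_{k_0}$. The blocks of levels below $k_0$ and the other stages before $t_{k_0+1}$ are bounded in number, and we disregard them.

**Lemma 5.1.** *For $l\ge k_0$, let $\nu_l$ count the blocks of level $l$ begun by stage $N$, and let $\nu_l'$ count those begun with inaccurate $\hat A$. The expected loss in blocks of level $l$, up to stage $N$, is at most*

$$E\big[(\beta_l(\theta)f_l(N)+C_l)\mathbf 1\{N\ge t_l\}-\tfrac12\nu_l+2h_l\nu_l'\big],$$

*where $C_l$ depends only on $h_l$, $M_l$, $\max\beta_l$ and $D$.*

**Proof.** Drop the index $l$ from $h,M,\nu,\nu'$. Let $q_s$ be the conditional expected visit matrix of block $s$, given the past at its start. Completing the last block changes the loss by at most $h$. The completed blocks have expected loss $E\sum_{s\le\nu}\langle q_s,d_\theta\rangle$.

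Let $X_s(i,j,a)$ be the number of occurrences of $(i,j,a)$ in the first $s$ blocks, minus $\theta_{ij}(a)\sum_{s'\le s}q_{s'}(i,j)$. Freeze $X$ when there are no further blocks. It is a martingale whose coordinates have increments bounded by $h$. After $s$ blocks,

$$\sum_{i,j}\Big|n_{ij}-\sum_{s'\le s}q_{s'}(i,j)\Big|\le\|X_s\|_1,\qquad\sum_{i,j}n_{ij}\|\hat\theta_{ij}-\theta_{ij}\|_1\le2\|X_s\|_1.\tag{5.3}$$

Let $Q$ be the sum of $q_s$ over those of the $\nu$ blocks which began with accurate $\hat A$. Suppose that there is such a block, and that the last one has number $s+1$. When it began, (5.2) failed at some $\theta'$. Accuracy gives $\hat v\ge v(\theta)-l^{-2}$, so $\theta'\in B_l(\theta)$. From $I\ge I^M$, the Lipschitz property of $I^M$, and (5.3),

$$\langle Q,I^M_{\theta,\theta'}\rangle\le f_l(N)+W_s,\qquad W_s=D\log(1+sh)+Mh+3M\|X_s\|_1.$$

Proposition 4.1 and subadditivity give $\phi_\theta(Q)\le-(\nu-\nu')$. Each remaining block costs at most $h$. Since $s\le\nu$, we obtain

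$$\sum_{s'\le\nu}\langle q_{s'},d_\theta\rangle\le\beta_l(\theta)f_l(N)-\tfrac12\nu+2h\nu'+\sup_{s\ge0}\big(W_s\max\beta_l-\tfrac s2\big).$$

On $\{N\ge t_l\}$ this also holds when $\nu=\nu'$. By Azuma's inequality, $\sum_sE(W_s\max\beta_l-s/2)^+$ is bounded by a constant of the stated kind, conditionally on the past at $t_l$. □

**Lemma 5.2.** *The expected number of holding stages in economy mode at which $\hat A$ is unsound is bounded, uniformly in $N$ and in DM2's behavior.*

**Proof.** At such a stage $t$ of level $k>k_0$,

$$v(\theta)>\hat v+3k^{-2}\ge\hat v+2(k-1)^{-2}.$$

Both tests therefore apply to $\theta$ itself, and $\Lambda_{k-1}(\theta)+\Lambda_k(\theta)\ge f(t)$.

For each cell of these two records, take the probability of its reward string under the uniform mixture of laws on $\mathcal A$, and divide by its probability under $\theta$. The product of these ratios is a nonnegative supermartingale which starts at $1$. The mixture gives a string of length $n$ at least $(n+1)^{-|\mathcal A|}$ times its maximal likelihood. So the product is at least $\exp\{\Lambda_{k-1}(\theta)+\Lambda_k(\theta)\}$. The event in question thus has probability at most $e^{-f(t)}=1/(t\log^2t)$, which is summable. □

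**Proof of Theorem 5.1(i) and (ii).** Consider an epoch of level $k>k_0$ which begins by stage $N$, and condition on the past at its start. Each mode has at most $D+1$ runs. By Hoeffding's inequality, $\hat A$ is ever inaccurate in economy mode with probability at most $p_L=2D\exp(-2L^{1/10})$. The blocks begun in the epoch have length at most $L$, by (5.1). So the epoch contributes at most $2L^4p_L=O(1)$ to the terms $2h_l\nu_l'$ of Lemma 5.1.

In economy mode, the true loss of the holding stages exceeds their completed loss by at most $D\lceil\sqrt L\rceil$. Unsound runs are covered by Lemma 5.2. By Proposition 4.2, the other runs cost at most

$$(D+1)C_\theta\big(H_\theta(L)+L^{9/10}+p_LL^2\big).$$

Suppose that safe mode is entered. Completion then costs at most $DL^2$, and accurate runs cost $O(L)$. An inaccurate estimate or an alarm has probability at most $2D\exp(-2L^{8/5})+(D+1)e^{-L}$, and costs at most $e^L$. So the conditional cost of safe mode is $O(L^2)$, and it is at most $L^3/2$ if $k_0$ is large.

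Let $\nu^{(L)}$ count the blocks begun in this epoch by stage $N$. Safe mode is entered by then with probability at most $p_L+(D+1)e^{-L}+L^{-3}E\nu^{(L)}$. Its expected cost is therefore at most $O(1)+\frac12E\nu^{(L)}$. Summed over epochs, the last terms are cancelled by the terms $-\frac12\nu_l$ of Lemma 5.1.

We have shown that

$$E\sum_{t\le N}d_\theta(i_t,j_t)\le E\,g_\theta(N),\tag{5.4}$$

where $g_\theta$ is the nondecreasing function

$$g_\theta(n)=C'+\sum_{l\ge k_0:\ t_l\le n}\big(\beta_l(\theta)f_l(n)+C_l\big)+C''\sum_{L<2\log n}\big(H_\theta(L)+L^{9/10}\big).$$

The last sum runs over the epochs. The constants do not depend on $N$ or on DM2, and $C''$ depends only on $A_\theta$ and $D$.

For $n$ in level $k$, (5.1) bounds the first sum by $\beta_{k-1}(\theta)f(n)+o(\log n)$. The values of $L$ in the second sum add up to less than $4\log n$. Hence

$$\limsup_n\frac{g_\theta(n)}{\log n}\le\beta(\theta)+4C''\min\{D,\dim_\mu(\theta)\}.\tag{5.5}$$

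Taking $N=n$ proves (i). Part (ii) follows from (2.1) and Theorem 3.1. □

**Proof of Theorem 5.1(iii).** Take $\Theta^\circ=\Theta$ and let $\mu$ charge each of its points, so that $\sigma^*$ is asymptotically optimal. Let $S=\{\theta:B(\theta)=\emptyset\}$, which we may assume nonempty. Enumerate $\Theta$ starting from a member of $S$, and let $S_m$ consist of the members of $S$ among the first $m$ parameters.

A *round of type $m$* consists of one trial of each $\theta\in S_m$ in turn. The target is $G_\theta=G^{3^{p(\theta)}}$, where $p(\theta)$ counts the members of $S_m$ of strictly smaller value.

Let $\theta\in S_m$ be true. By Proposition 4.3(ii), the trials of parameters of smaller value cost $O(G_\theta^{2/3})$, and the remaining trials of other parameters cost $O(\log G)$. Fix $G=G(m)$ so large that these bounds total at most $G_\theta-4$, for each $\theta\in S_m$. Let $P$ be the conditional probability, at the start of the round, that it is completed by stage $n$. The trial of $\theta$ succeeds by then with probability at least $P-1/G_\theta$. So the conditional expected loss of the round, up to stage $n$, is at most

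$$(G_\theta-4)+2-G_\theta(P-1/G_\theta)=G_\theta(1-P)-1.\tag{5.6}$$

Let $Q_m$ be a nondecreasing sequence which bounds all targets in rounds of type at most $m$, and also the expected losses of these rounds under the first $m$ parameters. For $\theta\in S$, (5.5) gives $g_\theta(n)=o(\log n)$. By diagonalization there is a nondecreasing unbounded integer sequence $g(n)=o(\log n)$, with $g(0)=0$, such that $g_\theta-g$ is bounded above for each $\theta\in S$. Let round $s$ have type $m(s)$, where $m(s)$ increases to infinity so slowly that

$$Q_{m(s)}\le Q_1+s/2,\qquad g(n)\,Q_{m(2g(n))}=o(\log n).\tag{5.7}$$

Now run $\sigma^*$ on its own clock and history, but before its $t$th stage play rounds until $2g(t)$ of them have been completed in all. Among the first $n$ stages, let $N$ belong to $\sigma^*$, and let $\nu$ rounds be begun. Then $2g(N)\le\nu\le2g(n)$.

Under any $\theta$, the stages of $\sigma^*$ cost at most $g_\theta(n)$ by (5.4), and the rounds cost at most $o(\log n)$ by (5.7). So asymptotic optimality is preserved.

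Let $\theta\in S$. By (5.4), the stages of $\sigma^*$ cost at most $O(1)+Eg(N)\le O(1)+\frac12E\nu$. Inequality (5.6) applies to all rounds after a fixed number of initial ones, and only round $\nu$ can be incomplete. So the rounds cost at most

$$O(1)+E\big(Q_{m(\nu)}-\nu\big)\le O(1)-\tfrac12E\nu.$$

The total is bounded, uniformly in $n$ and in the strategy of DM2. □

Part (iii) contains the main theorem of [14]. Combining Theorem 5.1 with the lower bounds gives the remaining claims of the Introduction.

**Corollary 5.1.** *(i) For every $\sigma$-compact $\Theta$ and every $\theta\in\Theta$, the minimum of $\limsup_nL_n^\sigma(\theta)/\log n$ over uniformly good strategies equals $b(\theta)$.*

*(ii) Let $(\theta_s)$ be a mixed curve, and let $E\subset[0,1]$ be nonempty. Some strategy has bounded loss at each $\theta_s$, $s\in E$, if and only if $E$ is countable. Some strategy has loss $o(\log n)$ at each of them if and only if $\dim_PE=0$.*

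**Proof.** For (i), take $\Theta^\circ=\{\theta\}$. In (ii), necessity is Theorem 3.2. If $E$ is countable, apply Theorem 5.1(iii) to its image. If $\dim_PE=0$, let $\Theta=\Theta^\circ$ be the whole curve, on which $b=0$. The Lipschitz image of $E$ has packing dimension zero, so (2.1) and Theorem 5.1(i) apply. □

**Remark 5.1.** The construction relies on compactness and gives no rate for the $o(\log n)$ term. The best coefficient $C(\theta)$ is not determined. Without A1 it can happen that $b(\theta)=0$ while $B(\theta)\ne\emptyset$, and part (iii) then asserts only a loss of $o(\log n)$.

## Appendix

**Proof of Theorem 3.2.** DM2 will reveal his information gradually, as the informed player does in [2] and [8]. The resulting bound is analogous to the redundancy bound of universal coding [13].

Write $A_s=A_{\theta_s}$ and fix $s_0$. Symbols without a subscript, and derivatives (written with dots), are evaluated at $s_0$. Differentiating $x_s^\top A_s=v(\theta_s)\mathbf 1^\top$ gives $x^\top\dot A=\dot v\mathbf 1^\top-\dot x^\top A$. If this were a multiple of $\mathbf 1^\top$, then $\dot x$ would be a multiple of $x$, and hence zero. So there is $u$ with $\mathbf 1\cdot u=0$ and $\lambda:=x^\top\dot Au>0$. After rescaling, $u\ne\dot y$. Put $u'=A^{-1}(\dot Au-\lambda\mathbf 1)$. Then $v\,\mathbf 1\cdot u'=x^\top Au'=0$.

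Let $V$ be a small relatively open interval about $s_0$, and let $S\subset V$ be $n^{-1/3}$-separated. Draw $s$ uniformly from $S$, and let DM2 play

$$y_s-(s-m_t)u+w_tu'.$$

Here $m_t$ and $w_t$ are the posterior mean and variance of $s$ given the first $t-1$ stages, defined recursively. For small $V$ this is a mixed action whose coordinates are bounded away from zero.

The vector of expected losses of the rows is $(s-m_t)A_su-w_tA_su'$. The posterior mean of $(s-m_t)A_s$ equals that of $(s-m_t)(A_s-A_{m_t})$. So the loss vector has posterior mean

$$w_t(\dot Au-Au'+o(1))=w_t(\lambda\mathbf 1+o(1)),$$

where $o(1)$ tends to zero uniformly as $V$ shrinks. DM1's row is conditionally independent of $s$. Therefore, for small $V$,

$$\max_{s\in S}L_n^\sigma(\theta_s)\ge\frac\lambda2\,E\sum_{t\le n}w_t.$$

Given the past and $i_t$, the law of $(j_t,a_t)$ is Lipschitz in $s$ and bounded below. Its divergence from the corresponding law at $m_t$ is thus at most $C(s-m_t)^2$. By the chain rule, the mutual information between $s$ and the history is at most $C\,E\sum_{t\le n}w_t$.

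On the other hand, let $e_j$ denote the $j$th unit vector. Given $s$ and the past, the observable vector $e_{j_t}-m_tu-w_tu'$ has mean $y_s-su$. Since $u\ne\dot y$, the map $s\mapsto y_s-su$ is bi-Lipschitz on small $V$. By Azuma's inequality, $s$ can be identified with error probability at most $1/2$ for all $n\ge n_1$, where $n_1$ does not depend on $S$. By Fano's inequality the mutual information is then at least $\frac12\log(|S|/4)$. We conclude that, for some $c_V>0$,

$$\max_{s\in S}L_n^\sigma(\theta_s)\ge c_V\log(|S|/4)\qquad(n\ge n_1).\tag{A.1}$$

Any finite set is $n^{-1/3}$-separated for large $n$. So (A.1) shows that $\{s\in V:\sup_nL_n^\sigma(\theta_s)\le m\}$ is finite for each $m$. It also shows that

$$\{s\in V:L_n^\sigma(\theta_s)\le a\log n\text{ for all }n\ge m\}$$

has upper box dimension at most $3a/c_V$. Taking the union over $m$, and covering $[0,1]$ by finitely many intervals $V$, proves (i) and (ii). □

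## References

[1] R. Agrawal, D. Teneketzis and V. Anantharam, "Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: Finite parameter space," *IEEE Trans. Automat. Control* **34**, pp. 258–267, 1989.

[2] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*, MIT Press, 1995.

[3] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.* **6**, pp. 1–8, 1956.

[4] R. I. Brafman and M. Tennenholtz, "R-max: A general polynomial time algorithm for near-optimal reinforcement learning," *J. Mach. Learn. Res.* **3**, pp. 213–231, 2002.

[5] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge Univ. Press, 1998.

[6] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.* **35**, pp. 715–743, 1997.

[7] S. Ito, H. Luo, A. Maiti, T. Tsuchiya and Y. Wu, "Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret," arXiv:2602.06348, 2026.

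[8] A. S. Kyle, "Continuous auctions and insider trading," *Econometrica* **53**, pp. 1315–1335, 1985.

[9] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. in Appl. Math.* **6**, pp. 4–22, 1985.

[10] A. Maiti, K. Jamieson and L. J. Ratliff, "On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback," arXiv:2306.13233.

[11] B. O'Donoghue, T. Lattimore and I. Osband, "Matrix games with bandit feedback," *Proc. Uncertainty in Artificial Intelligence*, 2021.

[12] V. Perchet, "Approachability of convex sets in games with partial monitoring," *J. Optim. Theory Appl.* **149**, pp. 665–677, 2011.

[13] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory* **30**, pp. 629–636, 1984.

[14] N. Shimkin and A. Shwartz, "Asymptotically efficient adaptive strategies in repeated games, Part II: Asymptotic optimality," IMA Preprint 1121, 1993 (whose numbering is used here); *Math. Oper. Res.* **21**, pp. 487–512, 1996.

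[15] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.* **9**, pp. 1051–1094, 1996.

[16] T. Zhang, "Feel-good Thompson sampling for contextual bandits and reinforcement learning," *SIAM J. Math. Data Sci.* **4**, pp. 834–857, 2022.

[17] Y. Zhang, "Polylogarithmic Nash regret in matrix games with bandit feedback," arXiv:2609.34812, 2026.
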